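# A Self-Scaling Splitting Algorithm for Composite Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods of Douglas–Rachford type, such as ADMM, depend on a scaling matrix, and their known global linear rates deteriorate with the conditioning of the problem. We give a randomized secant update of this matrix which removes that dependence. Consider two arbitrary maximal monotone operators on $\mathbb R^n$ with a primal-dual solution of norm at most a known $D$. Applied to a smoothed version of the pair, the method reaches a Euclidean primal-dual residual $\varepsilon D$, with probability at least $1-\delta$, in
$$O\big((n+\log\log(6/\varepsilon)+\log(1/\delta))\,\log(6/\varepsilon)\big)$$
iterations. No smoothness, strong monotonicity, error bound or separability is assumed. An iteration evaluates three exact resolvents in the current metric and corrects each block of the scaling by a matrix of rank at most two. For two-block convex programs with solvable subproblems, $n$ is the number of coupling constraints. We also show that, for $n\ge5$ and $\varepsilon\le n^{-8}$, deterministic methods need $\Omega(n\log(1/\varepsilon)/\log n)$ resolvents in the worst case, whatever metrics they use.

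**Keywords:** Splitting methods, monotone inclusions, adaptive scaling, complexity.

**2020 Mathematics Subject Classification:** 90C25, 47H05, 65K05, 90C60.

## 1. Introduction

Many decomposition methods solve, after a change of variables, the primal-dual problem

$$\text{(V)}\qquad \text{Find }(x,u)\in\mathbb R^n\times\mathbb R^n\ \text{ such that }\ u\in F(x),\quad -u\in G(x),$$

where $F$ and $G$ are maximal monotone. This covers composite inclusions $0\in S(x)+A^tT(Ax)$ and separable convex programs with linear coupling constraints. The Douglas–Rachford and Peaceman–Rachford methods [15], and with them ADMM [5], alternate between the resolvents $(M+F)^{-1}$ and $(M+G)^{-1}$. Their speed depends heavily on the scaling matrix $M$.

With a fixed $M$ the general rates are sublinear [3]. Oré-Albornoz, Mahey and Ocaña-Anaya [20] unified a large family of such schemes with matrix parameters. They bounded the saddle-point gap by $O(1/k)$ in the ergodic sense and by $O(1/\sqrt k)$ in the nonergodic sense. Among the questions they left open are linear rates in the strongly convex case and the tuning of the parameters. Linear rates are known when an operator is both strongly monotone and Lipschitz [15], but they depend on a condition number even after the metric has been optimized [6].

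The scaling can also be changed during the run. For the separable augmented Lagrangian algorithm, adaptive and multidimensional scalings were developed in [17, 4]. Lenoir and Mahey [14] showed that a superlinear rate is theoretically attainable for twice differentiable data. The standard global analyses require summable changes of the parameter [10, 16]. They show that adaptation preserves convergence, but give no acceleration.

More recently, Zaupa and Johansson obtained local superlinear convergence of a diagonal rule after identification of the active box constraints [24], and acceleration on strongly convex quadratic programs [25]. Zhang, Gao and Udell [26] learn a preconditioner online when one of the two functions is smooth. We know of no scaling rule with a global guarantee that is logarithmic in the accuracy and independent of the conditioning, for general operators.

In this paper we give such a rule. The resolvent of $F$ is evaluated at two points, placed symmetrically about the usual one in a random direction. The mean of the two answers continues the splitting iteration, and their difference gives a secant correction of $M$. We prove the following.

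- The usual error measure of the method, taken in the current metric, stays below a geometric sequence of ratio $1-c/n$. Here $c$ depends only on the relaxation parameter. This holds with high probability over a horizon that is exponential in $n$, provided that a bound on the initial error is known (Theorem 4.3).
- On the same event, the nonergodic saddle-point gap of a convex problem decreases at this rate. So does the squared distance to the solution if one operator is strongly monotone, with no Lipschitz assumption (Corollary 4.4).
- After a smoothing which leaves the form of the subproblems unchanged, the complexity stated in the abstract holds for every solvable problem (V) (Theorem 5.2).

Bounds logarithmic in $1/\varepsilon$ were already available outside the class of splitting schemes, by applying a cutting-plane method to the Douglas–Rachford operator as a black box [2, 11]. The centre-of-gravity method, for instance, needs $O(n\log(1/\varepsilon))$ evaluations, and we do not improve on that count. What is new is that the splitting iteration itself attains it, through its scaling. No localization set is kept. If $F$ has blocks of sizes $p_1,\dots,p_q$, each block updates its own matrix from its own data, and the overhead is $O(\sum_i p_i^2)$ in memory and in operations per iteration.

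Several ingredients have antecedents. Rescaling a nonsmooth problem by low-rank corrections goes back to Shor [22]; see also [8]. Random secant information is used in [23, 12]. Lattimore and György [13] control an error measured in a metric learned from random probes. Our stopping argument is a drift argument in the style of Hajek [9], and the smoothing is that of Goebel [7].

Section 2 contains two estimates on scaled resolvents, and Section 3 describes the algorithm. Section 4 establishes its rate, and Section 5 converts the rate into a Euclidean bound. Section 6 proves the lower bound. Section 7 treats composite and multi-block models.

## 2. Scaled resolvents

We use the standard theory of monotone operators [1]. The graph of $T$ is $\operatorname{gr}T$, and matrix norms are spectral norms.

**Definition 2.1.** A *scaling* is a square matrix $M$ whose symmetric part $H=(M+M^t)/2$ is positive definite. Writing $H=LL^t$, with $L$ the Cholesky factor, we set
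$$P_M(a,b)=L^{-1}(Ma+b),\qquad Q_M(a,b)=L^{-1}(M^ta-b).$$

A direct calculation gives
$$P_M(a,b)+Q_M(a,b)=2L^ta,\qquad \|P_M(a,b)\|^2-\|Q_M(a,b)\|^2=4\langle a,b\rangle. \tag{1}$$

The first proposition measures the effect of a change of scaling.

**Proposition 2.2.** *Let $z=P_M(a,b)$, $h=Q_M(a,b)$ and $M'=M+LEL^t$, where $\|E\|\le 1/2$. Then $M'$ is a scaling and*
$$\|Q_{M'}(a,b)\|^2\le\|h\|^2+\langle z,Eh\rangle+\|E^tz\|^2+\|Eh\|^2 .$$

**Proof.** Put $J=I+(E+E^t)/2\succeq I/2$. The symmetric part of $M'$ is $LJL^t$. By (1),
$$L^{-1}(M'^ta-b)=h+\tfrac12E^t(z+h)=Jh+\tfrac12(E^tz-Eh).$$
Taking the squared norm in the metric $J^{-1}$, we obtain
$$\|Q_{M'}(a,b)\|^2=\|h\|^2+\langle z,Eh\rangle+\tfrac14\|E^tz-Eh\|_{J^{-1}}^2 .$$
The last term is at most $\|E^tz\|^2+\|Eh\|^2$. □

Now let $T$ be maximal monotone and fix $(x^*,u^*)\in\operatorname{gr}T$. The operator $M+T$ is maximal and strongly monotone. Hence for every $z$ there is a unique $(y,v)\in\operatorname{gr}T$ with $P_M(y-x^*,v-u^*)=z$. We define the reflected resolvent by
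$$C(z)=Q_M(y-x^*,v-u^*).$$
By (1), $C$ is nonexpansive, and $C(0)=0$. Given $z$, $\xi$ and $\sigma>0$, we write
$$h=\frac{C(z+\sigma\xi)+C(z-\sigma\xi)}2,\qquad d=\frac{C(z+\sigma\xi)-C(z-\sigma\xi)}{2\sigma}. \tag{2}$$
Then $\|d\|\le\|\xi\|$ and $\|h-C(z)\|\le\sigma\|\xi\|$. As a function of $\xi$, the vector $d$ is odd and 1-Lipschitz.

**Proposition 2.3.** *We have*
$$\|h\|^2\le\|z\|^2+3\sigma^2\|\xi\|^2-2\sigma\,|\langle z,\xi\rangle-\langle h,d\rangle|. \tag{3}$$
*If $T$ is cyclically monotone and $M$ is symmetric, then also*
$$\|h\|^2\le\|z\|^2+3\sigma^2\|\xi\|^2-2\sigma\,|\langle h,\xi\rangle-\langle z,d\rangle|. \tag{4}$$

**Proof.** Inequality (3) follows by expanding the two inequalities $\|h\pm\sigma d\|^2\le\|z\pm\sigma\xi\|^2$.

For (4), let $(x^*+a_\pm,u^*+b_\pm)$ be the graph points associated with $z\pm\sigma\xi$. Since $M$ is symmetric,
$$2L^ta_\pm=z+h\pm\sigma(\xi+d),\qquad 2L^{-1}b_\pm=z-h\pm\sigma(\xi-d).$$
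Cyclic monotonicity at these two points and $(x^*,u^*)$ gives $\langle b_+,a_+-a_-\rangle+\langle b_-,a_-\rangle\ge0$. Multiplied by 4, this reads
$$\|z\|^2-\|h\|^2+3\sigma^2(\|\xi\|^2-\|d\|^2)+2\sigma(\langle z,d\rangle-\langle h,\xi\rangle)\ge0 .$$
Exchanging the two points reverses the sign of the last term. □

These two propositions contain the mechanism of the method. With $E=-\gamma\xi d^t$, the change of scaling contributes $-\gamma\langle z,\xi\rangle\langle h,d\rangle$ to first order. If the two factors are close, this is near $-\gamma\langle z,\xi\rangle^2$, which for random $\xi$ is proportional to the error $\|z\|^2$. If they are far apart, (3) shows that the resolvent has already reduced the error.

## 3. The self-scaling algorithm

We write $\mathbb R^n=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_q}$ and $F=F_1\times\dots\times F_q$, with each $F_i$ maximal monotone. This is no restriction, since $q=1$ is allowed. The operator $G$ is any maximal monotone operator on $\mathbb R^n$.

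The parameters are a relaxation factor $\rho\in(0,2]$, a real number $N\ge n$ and a radius $R_0>0$. We put
$$\beta=\frac\rho2,\qquad \gamma=\frac1{1800N},\qquad R_k^2=R_0^2\Big(1+\frac{\beta\gamma}{20}\Big)^{-k},\qquad \sigma_k=4\gamma R_k. \tag{5}$$

**Self-Scaling Algorithm (SSA)**

Choose $(\hat x^0,\hat u^0)$ and a scaling $M^0=\operatorname{diag}(M_1^0,\dots,M_q^0)$. At iteration $k$, write $M=M^k$, and let $L_i$ be the Cholesky factor of the symmetric part of $M_i$.

**Step 1.** Find $(x^k,-u^k)\in\operatorname{gr}G$ such that
$$M^tx^k-u^k=M^t\hat x^k-\hat u^k .$$

**Step 2.** For each $i$, draw $\xi_i$ independently and uniformly on the sphere of radius $\sqrt{p_i}$ in $\mathbb R^{p_i}$. For both signs, find $(y_i^\pm,v_i^\pm)\in\operatorname{gr}F_i$ such that
$$M_iy_i^\pm+v_i^\pm=M_ix_i^k+u_i^k\pm\sigma_kL_i\xi_i .$$

**Step 3.** For each $i$, put $\Delta y_i=(y_i^+-y_i^-)/(2\sigma_k)$, $\Delta v_i=(v_i^+-v_i^-)/(2\sigma_k)$, and
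$$M_i^{k+1}=M_i-\beta\gamma\,(M_i\Delta y_i+\Delta v_i)(M_i^t\Delta y_i-\Delta v_i)^t. \tag{U1}$$
If $F_i$ is cyclically monotone and $M_i^0$ is symmetric, this block may instead use, at all iterations,
$$M_i^{k+1}=M_i-\beta\gamma\,(M_i\Delta y_i\Delta y_i^tM_i-\Delta v_i\Delta v_i^t). \tag{U2}$$

**Step 4.** Set
$$(\hat x^{k+1},\hat u^{k+1})=\beta\Big(\frac{y^++y^-}2,\frac{v^++v^-}2\Big)+(1-\beta)(x^k,u^k).$$

We denote by $(y^k,v^k)$ the pair $(y^+,v^+)$ of iteration $k$.

**Proposition 3.1.** *Every $M^k$ is a scaling, so the algorithm is well defined. Rule* (U2) *preserves symmetry.*

**Proof.** Step 2 gives $P_{M_i}(\Delta y_i,\Delta v_i)=\xi_i$. Let $d_i=Q_{M_i}(\Delta y_i,\Delta v_i)$. By (1) and monotonicity, $\|d_i\|\le\sqrt{p_i}$. Step 3 can be written as $M_i^{k+1}=M_i+\beta L_iE_iL_i^t$, where
$$E_i=-\gamma\,\xi_id_i^t\ \text{ for (U1)},\qquad E_i=-\tfrac\gamma2(\xi_id_i^t+d_i\xi_i^t)\ \text{ for (U2)}. \tag{6}$$
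Since $\|E_i\|\le\gamma p_i\le1/1800$, Proposition 2.2 applies. □

**Remark 3.2.** If $M$ is symmetric, $\sigma_k$ is replaced by $0$ and Step 3 is omitted, we recover the relaxed Douglas–Rachford method [5]. It is ADMM for $\rho=1$ and the Peaceman–Rachford method for $\rho=2$.

Rule (U1) is a damped correction towards the secant equation $M_i^t\Delta y_i=\Delta v_i$. The skew part of $M$ is in effect added to $F$ and subtracted from $G$, which leaves $F+G$ unchanged. In convex optimization, (U2) keeps every subproblem a minimization problem. With either rule, $M_i$ and $L_i$ can be updated in $O(p_i^2)$ operations.

## 4. Rate of convergence

Fix a solution $(x^*,u^*)$ of (V). The error is measured by
$$\Psi_k=\|Q_{M^k}(\hat x^k-x^*,\hat u^k-u^*)\|^2 .$$
For a constant symmetric scaling, this is the squared distance from the Douglas–Rachford variable to a fixed point.

Consider iteration $k$, and write $R=R_k$ and $\sigma=\sigma_k$. Put
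$$z_i=P_{M_i}(x_i^k-x_i^*,u_i^k-u_i^*),\qquad \bar z_i=Q_{M_i}(x_i^k-x_i^*,u_i^k-u_i^*).$$
Step 1 gives $\sum_i\|\bar z_i\|^2=\Psi_k$. By (1) and the monotonicity of $G$,
$$\Phi:=\sum_i\|z_i\|^2=\Psi_k+4\langle x^k-x^*,u^k-u^*\rangle\le\Psi_k. \tag{7}$$

### 4.1. Bounding the contribution of one block

We fix a block and drop the index $i$. Let $C$ be its reflected resolvent centred at $(x_i^*,u_i^*)$. The two points of Step 2 correspond to the arguments $z\pm\sigma\xi$. So, with $h$ and $d$ defined by (2), the vector $d$ is the one in (6). Define
$$g_1=\langle z,\xi\rangle-\langle C(z),d\rangle,\qquad g_2=\begin{cases}g_1&\text{for (U1)},\\ \langle C(z),\xi\rangle-\langle z,d\rangle&\text{for (U2)},\end{cases}$$
and
$$Z=-\frac{\langle z,\xi\rangle^2}{8R^2}+\frac1{2R^2}\sum_{j=1}^2g_j^2\,\mathbf 1_{\{|g_j|>15R\}} .$$

**Proposition 4.1.** *The contribution $\Psi^+$ of this block to $\Psi_{k+1}$ satisfies*
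$$\Psi^+\le(1-\beta)\|\bar z\|^2+\beta\big(\|z\|^2+3\sigma^2p+\gamma R^2Z\big).$$

**Proof.** The error of the pair formed in Step 4 has $P_M$-coordinate $z$ and $Q_M$-coordinate $h_\beta=h+(1-\beta)r$, where $r=\bar z-h$. We apply Proposition 2.2 with the matrix $\beta E$, and use
$$\begin{aligned}
\|h_\beta\|^2&=\beta\|h\|^2+(1-\beta)\|\bar z\|^2-\beta(1-\beta)\|r\|^2,\\
\beta\langle z,Eh_\beta\rangle&\le\beta\langle z,Eh\rangle+\tfrac12\beta(1-\beta)\big(\|r\|^2+\|E^tz\|^2\big),\\
\beta^2\|Eh_\beta\|^2&\le2\beta\|Eh\|^2+\tfrac12\beta(1-\beta)\|r\|^2 .
\end{aligned}$$
The terms in $\|r\|^2$ cancel. We obtain $\Psi^+\le(1-\beta)\|\bar z\|^2+\beta\Theta$, where
$$\Theta=\|h\|^2+\langle z,Eh\rangle+2\|E^tz\|^2+2\|Eh\|^2 .$$

Let $(s_1,t_1)=(\langle z,\xi\rangle,\langle h,d\rangle)$. Let $(s_2,t_2)$ be $(s_1,t_1)$ for (U1) and $(\langle h,\xi\rangle,\langle z,d\rangle)$ for (U2). In both cases (6) gives
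$$\langle z,Eh\rangle=-\frac\gamma2\sum_js_jt_j,\qquad 2\|E^tz\|^2+2\|Eh\|^2\le\gamma^2p\sum_j(s_j^2+t_j^2)\le\frac\gamma8\sum_j(s_j^2+t_j^2).$$
Put $\omega_j=s_j-t_j$. Proposition 2.3 gives $\|h\|^2\le\|z\|^2+3\sigma^2p-\sigma\sum_j|\omega_j|$. Since $-2s_jt_j=\omega_j^2-s_j^2-t_j^2$, it follows that
$$\Theta\le\|z\|^2+3\sigma^2p+\sum_j\Big(\frac\gamma4\omega_j^2-\sigma|\omega_j|\Big)-\frac\gamma8s_1^2 .$$

As $\sigma=4\gamma R$, the $j$-th term of the sum is nonpositive unless $|\omega_j|>16R$. Moreover,
$$|\omega_j-g_j|\le\|h-C(z)\|\sqrt p\le\sigma p\le R.$$
So $|\omega_j|>16R$ implies $|g_j|>15R$ and $\omega_j^2\le2g_j^2$. Hence $\Theta\le\|z\|^2+3\sigma^2p+\gamma R^2Z$. □

### 4.2. Bounding the exponential moment

We use Lévy's inequality [18, Theorem 14.3.2]. If $\varphi$ is 1-Lipschitz on the unit sphere of $\mathbb R^p$, then for $t\in[0,1]$ it exceeds its median by more than $t$ with probability at most $2e^{-pt^2/2}$. An odd such function has median zero and is bounded by 1. Therefore an odd $\Lambda$-Lipschitz function $g$ on the sphere of radius $\sqrt p$ satisfies
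$$\mathbb P(|g|>t)\le4e^{-t^2/(2\Lambda^2)}\qquad\text{for all }t\ge0. \tag{8}$$

**Proposition 4.2.** *If $\nu=\|z\|^2/R^2\le1$, then $\mathbb E\,e^{Z/32}\le e^{-\nu/300}$, the expectation being taken over $\xi$.*

**Proof.** If $z=0$ then $Z=0$, so assume $z\ne0$. For $a,b\ge0$ we have $e^{-a+b}\le e^{-a}+e^b-1$. Together with the convexity of the exponential, this gives
$$e^{Z/32}\le e^{-\langle z,\xi\rangle^2/(256R^2)}+\frac12\sum_j\big(e^{g_j^2/(32R^2)}-1\big)\mathbf 1_{\{|g_j|>15R\}}. \tag{9}$$
We have $\mathbb E\langle z,\xi\rangle^2=\|z\|^2$ and $\mathbb E\langle z,\xi\rangle^4\le3\|z\|^4$. The first term on the right of (9) thus has expectation at most
$$1-\frac\nu{256}+\frac{3\nu^2}{2\cdot256^2}\le1-\frac\nu{260}.$$

Each $g_j$ is odd and $2\|z\|$-Lipschitz in $\xi$, because $\|C(z)\|\le\|z\|$. By (8), the variable $W=g_j^2/(8\|z\|^2)$ satisfies $\mathbb P(W>t)\le4e^{-t}$. If $|g_j|>15R$ then $W>28$. Also, since $\nu\le1$,
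$$e^{g_j^2/(32R^2)}-1=e^{\nu W/4}-1\le\nu e^{W/4}.$$
Finally,
$$\mathbb E\big[e^{W/4}\mathbf 1_{\{W>28\}}\big]\le4e^{-21}+\int_{28}^\infty e^{-3t/4}\,dt\le6e^{-21}.$$
Thus $\mathbb E\,e^{Z/32}\le1-\nu/260+6e^{-21}\nu\le1-\nu/300$. □

### 4.3. The geometric rate

**Theorem 4.3.** *Let $F_1,\dots,F_q$ and $G$ be maximal monotone, let $(x^*,u^*)$ solve* (V)*, and assume $R_0^2\ge2\Psi_0$. For every integer $K\ge0$, with probability at least $1-(K+1)e^{-27N}$, the iterates of* (SSA) *satisfy*
$$\Psi_k\le R_k^2=R_0^2\Big(1+\frac{\rho}{72000N}\Big)^{-k}\qquad(0\le k\le K). \tag{10}$$
*On this event, for $0\le k\le K$,*
$$\langle y^k-x^*,v^k-u^*\rangle+\langle x^k-x^*,u^*-u^k\rangle\le R_k^2, \tag{11}$$
*and both terms on the left are nonnegative.*

**Proof.** Let $\lambda=1/(32\gamma)$, and let $\mathbb E_k$ denote expectation conditional on the draws made before iteration $k$. Suppose that $\Psi_k\le R_k^2$. By (7), Proposition 4.2 applies to every block. Independence of the blocks and Jensen's inequality give
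$$\mathbb E_k\exp\Big(\frac\beta{32}\sum_iZ_i\Big)\le\exp\Big(-\frac{\beta\Phi}{300R_k^2}\Big).$$
We now sum Proposition 4.1 over the blocks. Using $3\lambda\sigma_k^2n/R_k^2=3\gamma n/2\le1/1200$ and $(\lambda-1/300)\Phi\le(\lambda-1/300)\Psi_k$, we find
$$\mathbb E_k\exp\frac{\lambda\Psi_{k+1}}{R_k^2}\le\exp\Big[\Big(\lambda-\frac\beta{300}\Big)\frac{\Psi_k}{R_k^2}+\frac\beta{1200}\Big]. \tag{12}$$

Put $Y_k=\Psi_k/R_{k-1}^2$, where $R_{-1}$ is also defined by (5). Then $\Psi_k/R_k^2=(1+\beta\gamma/20)Y_k$, and
$$\Big(\lambda-\frac\beta{300}\Big)\Big(1+\frac{\beta\gamma}{20}\Big)\le\lambda+\frac\beta{640}-\frac\beta{300}\le\lambda-\frac\beta{600}.$$
Hence, whenever $\Psi_k\le R_k^2$,
$$\mathbb E_k\,e^{\lambda Y_{k+1}}\le\exp\Big[\lambda Y_k+\frac\beta{600}\Big(\frac12-Y_k\Big)\Big]\le e^{\lambda Y_k}+e^{\lambda/2}.$$
The last inequality follows by considering $Y_k\ge1/2$ and $Y_k<1/2$ separately.

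Let $\tau$ be the first index with $\Psi_\tau>R_\tau^2$. Since $Y_0\le1/2$, induction gives
$$\mathbb E\,e^{\lambda Y_{\min(K,\tau)}}\le(K+1)e^{\lambda/2}.$$
On $\{\tau\le K\}$ we have $Y_\tau\ge1-\gamma/20$. By Markov's inequality,
$$\mathbb P(\tau\le K)\le(K+1)\exp\Big(-\frac1{64\gamma}+\frac1{640}\Big)\le(K+1)e^{-27N}.$$
This proves (10).

Both terms of (11) are nonnegative by monotonicity. By (1), four times the first is at most $(\sqrt\Phi+\sigma_k\sqrt n)^2\le2R_k^2$. By (7), four times the second is at most $\Psi_k\le R_k^2$. □

**Corollary 4.4.** *On the event of Theorem 4.3, the following hold for $0\le k\le K$.*

(a) *If $F$ is $\mu$-strongly monotone, then $\|y^k-x^*\|^2\le R_k^2/\mu$. If $G$ is, the same bound holds for $x^k$.*

(b) *If $F=\partial f$ and $G=\partial g$, with $f,g$ proper lsc convex, then*
$$0\le f(y^k)+g(x^k)-\langle u^*,y^k-x^k\rangle-f(x^*)-g(x^*)\le R_k^2 .$$

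**Proof.** Part (a) is immediate from (11). For (b), add the subgradient inequalities
$$0\le f(y^k)-f(x^*)-\langle u^*,y^k-x^*\rangle\le\langle v^k-u^*,y^k-x^*\rangle,$$
$$0\le g(x^k)-g(x^*)+\langle u^*,x^k-x^*\rangle\le\langle u^*-u^k,x^k-x^*\rangle. \qquad\square$$

The quantity in (b) is the nonergodic saddle-point gap, which is bounded by $O(1/\sqrt k)$ for a fixed scaling in [20, Theorem 5.2].

## 5. Bounding the Euclidean residual

The matrices $M^k$ may degenerate, so (10) alone does not control the constraint violation in a fixed norm. To obtain such control we smooth the operators. For $0<\eta<1$, let
$$\operatorname{gr}T^\eta=\{(y+\eta v,\ v+\eta y):(y,v)\in\operatorname{gr}T\}.$$
If $(a,b)$ is the difference of two points of $\operatorname{gr}T$, then
$$\langle a+\eta b,\ b+\eta a\rangle=(1+\eta^2)\langle a,b\rangle+\eta\|(a,b)\|^2\ge\eta\|(a,b)\|^2. \tag{13}$$

**Proposition 5.1.** *Let $T$ be maximal monotone. Then $T^\eta$ is maximal monotone, strongly monotone and everywhere defined. It is cyclically monotone if $T$ is. A resolvent of $T^\eta$ with scaling $M$ is obtained from one resolvent of $T$ with the scaling*
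$$M_\eta=(I+\eta M)^{-1}(M+\eta I),$$
*which is symmetric if $M$ is.*

**Proof.** Strong monotonicity follows from (13). The operators $I+T$ and $I+\eta T$ are onto. By Minty's theorem, the first fact gives the maximality of $T^\eta$. The second shows that it is everywhere defined.

If $T=\partial f$, then $T^\eta$ is the gradient of $(1-\eta^2)e_\eta f+\frac\eta2\|\cdot\|^2$, where $e_\eta f$ is the Moreau envelope. This is the smoothing of [7].

Finally, the equation $M(y+\eta v)+(v+\eta y)=b$ is equivalent to $M_\eta y+v=(I+\eta M)^{-1}b$. For $y=(I+\eta M)c\ne0$ we have
$$\langle y,M_\eta y\rangle=\langle c+\eta Mc,\ Mc+\eta c\rangle>0,$$
so $M_\eta$ is a scaling. □

The smoothing preserves the block structure. By the Sherman–Morrison formula, maintaining $M_\eta$ also costs $O(\sum_ip_i^2)$ operations per iteration.

**Theorem 5.2.** *Let $F_1,\dots,F_q$ and $G$ be maximal monotone, and assume that* (V) *has a solution $(x^*,u^*)$ with $\|(x^*,u^*)\|\le D$, where $D>0$. Given $\varepsilon,\delta\in(0,1)$ and $\rho\in[1,2]$, put*
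$$\eta=\frac\varepsilon4,\qquad N=\max\Big\{n,\ \ln\frac{\ln(6/\varepsilon)}\delta\Big\},\qquad K=\big\lceil220000\,N\ln(6/\varepsilon)\big\rceil .$$
*Apply* (SSA) *to $F^\eta$ and $G^\eta$, with $M^0=I$, $(\hat x^0,\hat u^0)=(0,0)$ and $R_0=2D$. Let $(y,v)\in\operatorname{gr}F$ and $(x,w)\in\operatorname{gr}G$ be the points underlying $(y^K,v^K)$ and $(x^K,-u^K)$. Then, with probability at least $1-\delta$,*
$$\|(y-x,\ v+w)\|\le\varepsilon D. \tag{14}$$
*If $F=\partial f$ and $G=\partial g$, then on the same event*
$$|f(y)+g(x)-f(x^*)-g(x^*)|\le4\varepsilon D^2. \tag{15}$$

**Proof.** By Proposition 5.1, $F^\eta+G^\eta$ is maximal and strongly monotone. So the smoothed problem has a solution $(x_\eta,u_\eta)$. Define $(a,b)$ by $(x_\eta,u_\eta)=(1-\eta^2)(a,b)$. The points underlying $(x_\eta,u_\eta)$ and $(x_\eta,-u_\eta)$ are
$$(\tilde y,\tilde v)=(a-\eta b,\ b-\eta a)\in\operatorname{gr}F,\qquad(\tilde x,\tilde w)=(a+\eta b,\ -b-\eta a)\in\operatorname{gr}G .$$
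Monotonicity gives
$$0\le\langle\tilde y-x^*,\tilde v-u^*\rangle+\langle\tilde x-x^*,\tilde w+u^*\rangle=-2\eta\big(\langle a-x^*,a\rangle+\langle b-u^*,b\rangle\big).$$
Hence $\|(a,b)\|\le D$, and $\|(\tilde y-\tilde x,\tilde v+\tilde w)\|\le2\eta D=\varepsilon D/2$.

For the smoothed problem, $\Psi_0=\|x_\eta-u_\eta\|^2\le2D^2=R_0^2/2$, so Theorem 4.3 applies. Its exceptional event has probability at most
$$(K+1)e^{-27N}\le220002\,Ne^{-26N}\cdot e^{-N}\ln(6/\varepsilon)\le\delta .$$
Outside that event, (11) and (13) yield
$$\|(y,v)-(\tilde y,\tilde v)\|^2+\|(x,w)-(\tilde x,\tilde w)\|^2\le R_K^2/\eta .$$
The choice of $K$ ensures $R_K^2\le4D^2(\varepsilon/6)^3$, so the right side is at most $\varepsilon^2D^2/8$. The triangle inequality now gives (14). It also shows that $(y,v)$ and $(x,w)$ have norm at most $(1+\eta)D+\varepsilon D/\sqrt8\le2D$.

In the convex case, the subgradient inequalities give
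$$\langle u^*,y-x\rangle\le f(y)+g(x)-f(x^*)-g(x^*)\le\langle v+w,y-x^*\rangle-\langle w,y-x\rangle .$$
Since $\|(y-x^*,w)\|\le\sqrt{13}\,D$, (15) follows from (14). □

The bound $D$ is the only information on the data that the method uses. For a prescribed absolute accuracy, it enters the iteration count only through its logarithm. The count is $O(n\log(6/\varepsilon))$ whenever $\delta\ge e^{-n}\ln(6/\varepsilon)$.

## 6. A lower bound for arbitrary scalings

One may ask whether a better choice of scalings could remove the factor $n$. Consider a deterministic method which, at each call, selects one of $F$ and $G$, a scaling $M$ and a vector $b$, as functions of the previous answers. It receives the graph point $(y,v)$ satisfying $My+v=b$.

The proof below uses the resisting-oracle technique of [19] and a chain of the kind used for fixed-point problems in [21]. It allows arbitrary scalings, and it reuses the same $n$ dimensions at smaller and smaller scales.

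**Theorem 6.1.** *Let $n\ge5$ and $m=\lfloor n/2\rfloor$. For every such method and every $K\ge1$, there are maximal monotone $F,G$ on $\mathbb R^n$ with the following properties. Problem* (V) *has a solution of norm at most 1. Any $(y,v)\in\operatorname{gr}F$ and $(x,w)\in\operatorname{gr}G$ received in the first $K$ calls satisfy*
$$\|(y-x,v+w)\|\ge n^{-4\lceil K/m\rceil}.$$

**Proof.** Let $X_0,X_1$ be two copies of $\mathbb R^n$. Represent $(y,v)\in\operatorname{gr}F$ by $(y+v,y-v)\in X_0\times X_1$, and $(x,w)\in\operatorname{gr}G$ by $(x-w,x+w)$. Then $F$ corresponds to a nonexpansive map $X_0\to X_1$, called operator 0. Likewise $G$ corresponds to a nonexpansive map $X_1\to X_0$, called operator 1. Solutions of (V) correspond to common points of the two graphs. By Kirszbraun's theorem, every nonexpansive relation extends to such a map.

Say that a centre $c=(c_0,c_1)$ has *slack* $s$ if every answer given so far by operator $j\in\{0,1\}$, with input $a\in X_j$ and output $a'\in X_{1-j}$, satisfies
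$$\|a'-c_{1-j}\|\le\|a-c_j\|-s .$$
Suppose that the answers of each operator form a nonexpansive relation and that $c$ has slack $s>0$. We show how to answer a phase of $m$ further calls so that both relations remain nonexpansive and a new centre $c'$, with $\|c_j'-c_j\|\le s/6$, has slack $s/n^4$.

*The models.* Translate $c$ to the origin, and put $r=s/3$, $\theta=1-1/n$ and $\kappa=r/(2\sqrt n)$. We build a chain $e_0,\dots,e_l$ with $e_i\in X_{i\bmod2}$, orthonormal within each space. It starts with $l=0$ and an arbitrary unit vector $e_0$. It defines the $\theta$-Lipschitz maps
$$\Gamma_0(b)=\theta\sum_{i<l,\ i\text{ even}}\langle b,e_i\rangle e_{i+1},\qquad\Gamma_1(b)=\kappa e_0+\theta\sum_{i<l,\ i\text{ odd}}\langle b,e_i\rangle e_{i+1}.$$
We maintain the following property.

$(*)$ For each $j$, the answers of operator $j$, together with the graph of $\Gamma_j$ over the ball $\|b\|\le r$, form a nonexpansive relation.

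Answers from earlier phases never violate $(*)$. Indeed, $\|\Gamma_j(b)\|\le2r$ on the ball, so
$$\|a'-\Gamma_j(b)\|\le\|a\|-3r+2r\le\|a-b\|.$$

*Answering a call.* To *extend the chain* means to choose $e_{l+1}$ orthogonal to the earlier chain vectors in its space, and to the components in that space of all answers of the current phase. When operator $j$ is called, we first extend the chain if $l\equiv j\pmod 2$. We then extend the relation in $(*)$ to a nonexpansive map, and answer with the resolvent of the corresponding maximal monotone operator. This answer preserves $(*)$.

Extending the chain preserves $(*)$ as well. Only the model $\Gamma_j$ with $j\equiv l\pmod 2$ changes. No call to operator $j$ has been answered since $e_l$ was chosen. Hence its answers $(a,a')$ in the current phase satisfy $a\perp e_l$ and $a'\perp e_{l+1}$. Write a point of the ball as $b=b_0+te_l$ with $b_0\perp e_l$. The new value at $b$ is $\Gamma_j(b_0)+\theta te_{l+1}$, and its squared distance to $a'$ is
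$$\|\Gamma_j(b_0)-a'\|^2+\theta^2t^2\le\|b_0-a\|^2+t^2=\|b-a\|^2 .$$

*The new centre.* After $m$ calls, extend the chain twice more. Then $l\le m+2\le n-1$. Each extension was subject to at most $m+(m+2)/2<n$ orthogonality conditions, so it was possible. Let $c'_j$ be the sum of the vectors $\kappa\theta^ie_i$, $0\le i\le l$, that lie in $X_j$. Then $\Gamma_j(c_j')=c_{1-j}'$ and $\|c_j'\|\le r/2$.

Each space contains one of $e_{l-1},e_l$, and this vector is orthogonal to all answers of the phase. Their inputs are therefore at distance at least $\kappa\theta^{n-1}\ge\kappa/3$ from $c_j'$. The same holds for earlier inputs, whose norms are at least $3r$.

Given any answer $(a,a')$ of operator $j$, let $b$ be the point of the segment $[c_j',a]$ at distance $\kappa/3$ from $c_j'$. It lies in the ball, so $(*)$ gives
$$\|a'-c_{1-j}'\|\le\|a-b\|+\frac{\theta\kappa}3=\|a-c_j'\|-\frac\kappa{3n}.$$
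The new slack is $s/(18n^{3/2})\ge s/n^4$.

*Conclusion.* Start from $c=0$ and $s=1$, and run $\lceil K/m\rceil$ phases, adding arbitrary calls if necessary. The final centre satisfies $\|c_j\|\le1/5$ and has slack $s=n^{-4\lceil K/m\rceil}$. Add it to both relations and extend them to define $F$ and $G$. These operators reproduce all the answers, and the centre gives a solution of norm at most 1.

Let $(a_0,a_1)$ and $(b_0,b_1)$, both in $X_0\times X_1$, represent answers $(y,v)$ of $F$ and $(x,w)$ of $G$. Adding their slack inequalities, we get
$$2s\le\|a_0-b_0\|+\|a_1-b_1\|\le2\|(y-x,v+w)\|. \qquad\square$$

A residual $\varepsilon$ thus requires at least $m\big(\ln(1/\varepsilon)/(4\ln n)-1\big)$ calls. For $n^{-8}\ge\varepsilon\ge\exp(-e^n)$ and fixed $\delta$, this is within a factor $O(\log n)$ of Theorem 5.2. The lower bound concerns deterministic methods and general monotone operators. We do not prove it for randomized methods or for subdifferentials.

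## 7. Application to composite and multi-block problems

Consider first the inclusion $0\in S(x)+A^tT(Ax)$, with $S$ and $T$ maximal monotone. Take $G=T$ and
$$\operatorname{gr}F=\{(Ax,v):A^tv\in S(x)\}.$$
Assume that $F$ is maximal, which holds for instance when $A$ is injective. A resolvent of $F$ is computed by solving $A^tb\in S(x)+A^tMAx$. Theorem 5.2 then applies with $n$ equal to the number of rows of $A$, whatever the singular values of $A$.

Consider next the multi-block model of [20, Section 6],
$$\text{(S)}\qquad\min\ \sum_{i=1}^qf_i(x_i)+g(z)\quad\text{s.t.}\quad\sum_{i=1}^qA_ix_i+Bz=0,$$
with proper lsc convex functions and $p$ coupling constraints. Define operators on $\mathbb R^p$ and $\mathbb R^{pq}$ by
$$\operatorname{gr}F_i=\{(A_ix_i,v):A_i^tv\in\partial f_i(x_i)\},$$
$$\operatorname{gr}G=\Big\{\big((\zeta_1,\dots,\zeta_q),(w,\dots,w)\big):\ \sum_i\zeta_i+Bz=0,\ \ -B^tw\in\partial g(z)\text{ for some }z\Big\}.$$
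They are cyclically monotone, and the solutions of (V) correspond to the Karush–Kuhn–Tucker (KKT) points of (S). For symmetric scalings, their resolvents reduce to subproblems of the form
$$\min_{x_i}\ f_i(x_i)+\tfrac12\|A_ix_i-c_i\|_{M_i}^2,\qquad\min_z\ g(z)+\tfrac12\|Bz-c\|_\Sigma^2, \tag{16}$$
where $\Sigma=(\sum_iM_i^{-1})^{-1}$. These are the subproblems of the Proximal Multi-block Algorithm of [20], without the additional proximal terms.

**Corollary 7.1.** *Assume that the subproblems* (16) *attain their minima for all $c_i$ and $c$. Assume also that* (S) *has a KKT point $(x^*,z^*,w^*)$ with $\sum_i\|A_ix_i^*\|^2+q\|w^*\|^2\le D^2$. Run the method of Theorem 5.2 with rule* (U2) *and $n=pq$. With probability at least $1-\delta$, it returns $(x_1,\dots,x_q,z)$ such that*
$$\Big\|\sum_iA_ix_i+Bz\Big\|\le\sqrt q\,\varepsilon D,$$
*and whose objective value is within $4\varepsilon D^2$ of the optimal value.*

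**Proof.** By Minty's theorem, solvability of (16) makes $F_i$ and $G$ maximal. Inequality (14) gives $\sum_i\|A_ix_i-\zeta_i\|^2\le\varepsilon^2D^2$. Since $\sum_i\zeta_i=-Bz$, this bounds the constraint violation. The inequalities used for (15) follow from the subgradient inequalities for $f_i$ and $g$, with $\sum_if_i(x_i)$ and $g(z)$ in place of $f(y)$ and $g(x)$. □

For $q=1$ this is a self-scaling ADMM for $\min\{f(x)+g(z):Ax+Bz=0\}$. Its iteration count depends only on $p$, $\varepsilon$ and $\delta$.

## 8. Conclusions

A low-rank randomized update of the scaling gives Douglas–Rachford splitting and its multi-block forms a geometric rate governed by the dimension alone, with high probability over an exponentially long horizon. Combined with smoothing, it solves every finite-dimensional problem (V) that has a solution of known size, in a number of iterations essentially proportional to $n\log(1/\varepsilon)$.

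The constants were chosen to keep the proofs short and are too large for practical use. The analysis assumes exact resolvents in a varying matrix metric, which can cost more than resolvents with a scalar parameter. It remains to treat inexact subproblems, to find a deterministic rule with the same rate, and to decide whether the factor $q$ can be removed in the multi-block case.
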